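# The optimal trade-off between oracle and sample complexity in policy evaluation with linear function approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many sequential passes over the features are needed to evaluate a policy with a prescribed statistical efficiency. Let the data consist of rollouts of length $m$, let $h=(1-\gamma)^{-1}$, and let $\kappa$ be the condition number of the features. Suppose that a method must shrink its squared initial error by a factor $\delta$ and keep its stochastic error within a factor $\Gamma$ of the instance-optimal benchmark. For realizable problems with comparable noise levels across states, we prove that
$$\Theta\Big(\sqrt\kappa\,\Big[\Big(1+\frac hm\Big)\log\frac1\delta+\frac{\sqrt h}{\Gamma^{1/4}}\Big]\Big)$$
passes are necessary and sufficient. The lower bound covers all randomized methods, with no span assumption. The upper bound needs no reversibility and extends to misspecified problems. On long rollouts, the horizon therefore affects the cost of reducing variance but not the cost of forgetting the initialization. Below $\sqrt{\kappa h}$ passes, the sample size needed for a given stochastic error grows as the inverse fourth power of the number of passes.

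## 1 Introduction

Many reinforcement learning methods repeatedly estimate the value function of a fixed policy from sampled transitions. When the state space is large, the estimate is sought in the span of $d$ features, and its error is measured in the $\ell_2$-norm weighted by the stationary distribution.

An iterative method for this task uses two resources. The number of samples governs its *stochastic error*. The number of sequential oracle calls governs its *deterministic error*, and becomes the bottleneck when samples are processed in parallel.

Li, Lan and Pananjady [16] proved a lower bound for each resource. Methods confined to the span of temporal differences need $\Omega(h\log(1/\delta))$ calls, and the local minimax risk from $N$ samples is $\mathfrak M/N$ for an explicit functional $\mathfrak M$. Their variance-reduced fast temporal difference (VRFTD) algorithm has stochastic error $O(\mathfrak M/N)$ after $O(\kappa h\log(1/\delta))$ iterations.

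These two lower bounds do not say how the resources interact. Given long rollouts, one can regress on Monte Carlo returns, with an iteration count that does not involve $h$. The variance of that estimator, however, can far exceed $\mathfrak M/N$. Temporal difference (TD) learning has low variance but is slow. This leads to the following question.

*How much sequential computation does statistical efficiency require in policy evaluation, and at what rate can samples and longer rollouts replace it?*

### 1.1 Related work

The closest work is [16], whose error decomposition and benchmark we adopt. The benchmark also appears in [17, 18]. The variance of multi-step TD and its relation to Monte Carlo estimation are studied in [6, 11, 14, 19]. These papers do not prove lower bounds under a budget on computation. The idea of decreasing the lookahead over time is due to Kearns and Singh [14].

Momentum gives a $\sqrt h$ rate for reversible chains [13] and under other spectral conditions [1]. Inexact regression steps are analyzed in [9], and primal–dual methods for batch policy evaluation in [10]. Our inner solver is an accelerated primal–dual iteration of the type in [5, 15]. Two known facts motivate its use: splitting has a square-root rate for strongly monotone cocoercive operators [12], and the resolvent of a Bellman operator is essentially a $\lambda$-return [3].

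For positive definite systems, the $\Omega(\sqrt\kappa\log(1/\delta))$ lower bound against randomized matrix–vector algorithms appears in [8, 21]. Our reduction to linear methods adapts the random rotation technique of [7, 8] to noisy data. Statistical lower bounds for first-order methods were obtained in [4] for Gaussian regression and low-rank models.

### 1.2 Contributions and organization

- **Lower bounds.** A method that halves its squared initial error in $k$ passes must inflate the benchmark by a factor of order $(\kappa h/(\kappa+k^2))^2$. Separately, $\Omega(\sqrt\kappa(1+h/m)\log(1/\delta))$ passes are needed even without noise. Both bounds allow the method to know the transition kernel.
- **A comparison inequality.** On every instance, the inverse of the averaged multi-step TD matrix is at most ten times that of the one-step matrix in Frobenius norm. This bounds the statistical cost of lookahead.
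- **An optimal algorithm.** A multi-step method with decreasing lookahead matches both lower bounds up to universal constants. This holds for every rollout length, including the i.i.d. and Markovian models of [16].

Section 2 gives the setting. Sections 3 and 4 state the lower and upper bounds, and Section 5 proves them. Three supporting lemmas are proved in the appendix.

### 1.3 Notation

An unadorned $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. We write $\|x\|_B^2=x^\top Bx$. The constants $c,C>0$, and those hidden in $O(\cdot)$ and $\asymp$, are universal.

## 2 Background and problem setting

### 2.1 Markov reward process and policy evaluation

Let $P$ be an ergodic transition matrix on $D$ states, with stationary distribution $\pi$ and $\Pi=\mathrm{diag}(\pi)$. Let $t_{\rm mix}\ge1$ be its mixing time to total variation distance $1/4$. Fix $\gamma\in[1/2,1)$ and put $h=(1-\gamma)^{-1}$.

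The reward $R_t$ is drawn from a law of finite variance that depends on $(s_t,s_{t+1})$. The value function solves $v^*=r+\gamma Pv^*$, where $r(s)=\mathbb E[R_t\mid s_t=s]$. The noise variables
$$\varepsilon_t=R_t+\gamma v^*(s_{t+1})-v^*(s_t)$$
are martingale differences. Let $\sigma^2(s)=\mathbb E[\varepsilon_t^2\mid s_t=s]$.

### 2.2 Linear function approximation

The matrix $\Psi\in\mathbb R^{d\times D}$ has columns $\psi(s)$, and a parameter $\theta$ represents $v=\Psi^\top\theta$. We assume that $B=\Psi\Pi\Psi^\top$ satisfies $\mu I\preceq B\preceq\beta I$ for known $\mu,\beta$ with $\kappa=\beta/\mu\ge2$.

Put $\phi(s)=B^{-1/2}\psi(s)$ and $\zeta=\max_s\|\phi(s)\|^2\ge d$. The map $V=\Psi^\top B^{-1/2}$ is an isometry from $\mathbb R^d$ into $L^2(\pi)$. Define
$$M=\gamma V^*PV,\qquad A=I-M,\qquad \mathfrak M=\mathbb E_{s\sim\pi}\big[\sigma^2(s)\|A^{-1}\phi(s)\|^2\big].$$

Let $v^\circ$ be the projection of $v^*$ onto the feature span, and let $v_\perp=v^*-v^\circ$. The instance is *realizable* if $v_\perp=0$. In that case $\mathfrak M$ is the trace functional of [16], in both of their observation models.

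Let $\chi\ge1$ be any number such that
$$\max_s\sigma^2(s)\,\|A^{-1}\|_F^2\le\chi\,\mathfrak M .$$
It suffices that $\max_s\sigma^2(s)\le\chi\min_s\sigma^2(s)$. Finally, set
$$\alpha=\lambda_{\max}(A^{-1}+A^{-\top})=1+\lambda_{\max}\big(A^{-1}(I-MM^\top)A^{-\top}\big)\in[1,2h].$$
This is the approximation factor of [17], with $\gamma^2I$ replaced by $I$.

### 2.3 Observation models and problem statement

The data are $n$ independent rollouts $(s^i_0,R^i_0,\dots,s^i_m)$ with $s_0^i\sim\pi$, and $N=nm$. The case $m=1$ is the i.i.d. model. The case $n=1$ is the Markovian model, which we denote by $m=\infty$ in complexity bounds.

A method sees all sampled state labels and rewards. It accesses the features through **passes**, each consisting of two queries:

1. It chooses $\theta\in\mathbb R^d$ and receives all the numbers $\psi(s^i_t)^\top\theta$.
2. It then chooses weights $y_{i,t}$ and receives $\sum_{i,t}y_{i,t}\psi(s^i_t)$.

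Computation, memory and randomization are otherwise unrestricted. The method is given $\theta_0$ and returns $\widehat\theta$, which represent $v_0$ and $\widehat v$. One iteration of mini-batch TD, TD($\lambda$), gradient TD or VRFTD costs $O(1)$ passes, as does one gradient step of Monte Carlo regression.

**Definition 1.** A method has *guarantee $(\delta,\Gamma)$* if there is a nondecreasing function $N_0$ with the following property. For every realizable instance admitting $\chi=2$, every $\theta_0$, and every $N\ge N_0(\zeta,\min\{m,t_{\rm mix}\})$, some event $\mathcal E$ of probability at least $0.9$ satisfies
$$\mathbb E\big[\|\widehat v-v^*\|_\Pi^2\,\mathbf 1_{\mathcal E}\big]\le\delta\,\|v_0-v^*\|_\Pi^2+\Gamma\,\frac{\mathfrak M}N. \tag{1}$$
Let $k^*(\delta,\Gamma,m)$ be the least number of passes made by such a method.

The burn-in $N_0$ may also depend arbitrarily on $\gamma,\kappa,\delta,\Gamma$. As usual in oracle complexity, the number of passes may not depend on $d$.

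## 3 Lower bounds in weighted $\ell_2$-norm

Throughout this section, $\theta_0=0$.

### 3.1 Lower bound on the deterministic error

**Theorem 1.** *Fix $k$ and $m$. There is a dimension $d$ such that, for every $N$ and every $k$-pass method, some realizable instance has $\sigma\equiv0$, $v^*\ne0$, $\zeta=d$, $\min\{m,t_{\rm mix}\}\le h$, and*
$$\|\widehat v-v^*\|_\Pi^2\ge0.9\,\exp\Big(-\frac{8k}{\sqrt\kappa\,\max\{1,h/m\}}\Big)\|v_0-v^*\|_\Pi^2$$
*with probability at least $0.99$.*

See Section 5.2 for the proof. The dimension does not depend on $N$, so additional rollouts cannot make up for short ones.

### 3.2 Lower bound on the stochastic error with few passes

**Theorem 2.** *Fix $k\ge1$. There are $d$ and $N_1$ such that the following holds for every $m$, every $N\ge N_1$ and every $k$-pass method. Some realizable instance admits $\chi=2$, has $\zeta\le2d+2$ and $t_{\rm mix}\le2h$, and satisfies*
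$$\|v_0-v^*\|_\Pi^2\ge c\Big(\frac{\kappa h}{\kappa+k^2}\Big)^2\frac{\mathfrak M}N>0,$$
*while $\|\widehat v-v^*\|_\Pi^2\ge0.8\|v_0-v^*\|_\Pi^2$ with probability at least $0.99$.*

See Section 5.3 for the proof. When $\kappa+k^2\ll\kappa h$, the initial error is far above the statistical limit, and yet no $k$-pass method reduces it substantially.

In the hard instance, the signal lies in a slowly mixing direction, so recovering it requires amplifying the rewards by a factor of order $h$. There are many other directions in which TD amplifies only by a factor of order $1+k^2/\kappa$. A $k$-pass method cannot separate these from the signal, and so amplifies their noise by order $h$ as well.

## 4 Algorithms for policy evaluation from rollouts

Let $L$ be the largest power of two not exceeding $\max\{1,\frac12\min\{h,m^2/h\}\}$. The lookahead $\ell$ always ranges over $1,2,4,\dots,L$. In particular, $\ell\le h$ and $m_\ell:=m-\ell+1\ge m/2$.

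Fix a failure probability $p\in(0,1)$, and assume the burn-in condition
$$N\ge C\,\zeta\tau h^2\log\frac{\zeta\tau h}p,\qquad \tau=\min\Big\{m+1,\ 1+t_{\rm mix}\Big\lceil\log_2\frac{4Nh}p\Big\rceil\Big\}. \tag{2}$$
All statements in this section refer to one event $\mathcal E$ of probability at least $1-p$, constructed in Lemma 3.

### 4.1 A warm-up estimator: averaged multi-step TD

Averaging the $j$-step temporal differences over $j\le\ell$ gives the affine map
$$\widehat A_\ell\theta-\widehat b_\ell=\frac1{nm_\ell}\sum_{i=1}^n\sum_{t=0}^{m-\ell}\psi(s_t^i)\,\frac1\ell\sum_{j=1}^\ell\Big(\psi(s^i_t)^\top\theta-\sum_{a=0}^{j-1}\gamma^aR^i_{t+a}-\gamma^j\psi(s^i_{t+j})^\top\theta\Big).$$
Let $\widehat\theta_\ell$ be its zero, and let $\widehat v_\ell=\Psi^\top\widehat\theta_\ell$. For $\ell=1$ this is least-squares TD. We have $\mathbb E\widehat A_\ell=B^{1/2}A_\ell B^{1/2}$, where
$$A_\ell=V^*f_\ell(\gamma P)V,\qquad f_\ell(u)=1-\frac1\ell\sum_{j=1}^\ell u^j .$$
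The operator $P$ has norm one on $L^2(\pi)$, and $1-\gamma^j\ge j/(2h)$ for $j\le h$. Hence
$$x^\top A_\ell x\ge\frac\ell{4h}\|x\|^2. \tag{3}$$

Lookahead thus shortens the effective horizon to about $h/\ell$. To bound its statistical cost on a given instance, we compare $A_\ell$ with $A$. These matrices need not be normal and need not commute.

**Lemma 1.** *On every instance, $x^\top A_\ell^{-1}x\le10\,x^\top A^{-1}x$ for all $x$, and $\|A_\ell^{-1}\|_F\le10\|A^{-1}\|_F$.*

For a random function $v$, write $[v]=(\mathbb E[\|v\|_\Pi^2\mathbf 1_{\mathcal E}])^{1/2}$.

**Proposition 1.** *Under (2),*
$$[\widehat v_\ell-v^\circ]\le\tfrac{25}{24}\Big(20\,\ell\sqrt{\chi\mathfrak M/N}+8\sqrt\alpha\,\|v_\perp\|_\Pi\Big).$$
*For $\ell=1$, the first term in parentheses can be replaced by $\sqrt{\mathfrak M/N}$.*

Both results are proved in Section 5.4.

### 4.2 Multi-step TD with decreasing lookahead

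The next result bounds the cost of approaching $\widehat\theta_\ell$.

**Proposition 2.** *For $\eta\in(0,1)$, there is a procedure $\mathrm{Solve}(\theta,\ell,\eta)$ that makes*
$$O\Big(\sqrt\kappa\,\big(\sqrt{h/\ell}+h/m\big)\log\frac2\eta\Big)$$
*passes and, on $\mathcal E$, returns $\theta^+$ with $\|\theta^+-\widehat\theta_\ell\|_B\le\eta\|\theta-\widehat\theta_\ell\|_B$.*

Section 5.5 gives the procedure and its proof. It uses the fact that linear equations in the time shift along a rollout can be solved without consulting the features.

> **Algorithm 1.** Input: $\theta_0$, $\delta\in(0,1/2]$, $\Gamma\ge2$ and $\chi$.
>
> 1. Let $\ell_*$ be the largest power of two not exceeding $\min\{L,\max\{1,\sqrt{\Gamma/(10^4\chi)}\}\}$.
> 2. Set $\theta\leftarrow\mathrm{Solve}(\theta_0,L,\sqrt\delta/4)$.
> 3. For each power of two $\ell$ with $\ell_*\le\ell<L$, in decreasing order, set $\theta\leftarrow\mathrm{Solve}(\theta,\ell,1/4)$.
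> 4. If $\Gamma<10^4\chi$, set $\theta\leftarrow\mathrm{Solve}(\theta,1,10^{-3}\chi^{-1/2})$.
> 5. Return $\widehat\theta=\theta$.

Step 2 removes the initial error using a long lookahead. The later steps reduce the variance, and their cost does not depend on $\delta$.

**Theorem 3.** *On every instance satisfying (2), realizable or not, Algorithm 1 satisfies*
$$\mathbb E\big[\|\widehat v-v^*\|_\Pi^2\mathbf 1_{\mathcal E}\big]\le600\,\alpha\|v_\perp\|_\Pi^2+\delta\|v_0-v^*\|_\Pi^2+\Gamma\frac{\mathfrak M}N .$$
*Its number of passes is at most*
$$C\sqrt\kappa\cdot\begin{cases}(1+h/m)\log(1/\delta)+\sqrt h\,(\chi/\Gamma)^{1/4},&\Gamma\ge10^4\chi,\\[2pt](1+h/m)\log(\chi/\delta)+\sqrt h\,\log(2\chi),&2\le\Gamma<10^4\chi.\end{cases}$$

Together, Theorems 1–3 give the main result.

**Theorem 4.** *For all $\gamma\in[1/2,1)$, $\kappa\ge2$, $\delta\in(0,1/2]$, $\Gamma\ge2$ and $m\in\mathbb N\cup\{\infty\}$,*
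$$k^*(\delta,\Gamma,m)\asymp\underbrace{\sqrt\kappa\Big(1+\frac hm\Big)\log\frac1\delta}_{\text{deterministic error}}+\underbrace{\frac{\sqrt{\kappa h}}{\Gamma^{1/4}}}_{\text{stochastic error}}. \tag{4}$$

Theorems 3 and 4 are proved in Section 5.6.

**Comparing the two resources.** Suppose that the budget $k$ exceeds a large constant times the first term in (4). The best achievable inflation is then $\Gamma\asymp1+(\kappa h/k^2)^2$. Guaranteeing stochastic error $\epsilon$ accordingly takes
$$N\asymp\frac{\mathfrak M}\epsilon\Big(1+\frac{\kappa^2h^2}{k^4}\Big)$$
samples, apart from the burn-in. For constant $\delta$ and $\Gamma$, rollouts of length $\sqrt h$ are already as useful as one long trajectory, while shorter rollouts cost an extra factor $\sqrt h/m$ in passes.

**Comparing with related work.** For constant $\Gamma$, the guarantee for VRFTD uses $O(\kappa h\log(1/\delta))$ passes. The optimum has order $\sqrt\kappa\,h\log(1/\delta)$ in the i.i.d. model and $\sqrt\kappa\log(1/\delta)+\sqrt{\kappa h}$ in the Markovian model. In the pass model, this answers negatively the question in [16] of whether linear dependence on $\kappa$ is necessary. VRFTD has the advantage of being a streaming method, whereas Algorithm 1 revisits stored data.

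## 5 Proofs

### 5.1 Preliminary supporting lemmas

If $\|T\|\le1$, then expanding $\|Tz\|^2\le\|z\|^2$ gives
$$\|(I-T)z\|^2\le2\langle z,(I-T)z\rangle. \tag{5}$$

We also use Chebyshev iteration [20, Chapter 12]. For $0<a\le b$ and $\eta\in(0,1)$, there is a polynomial $\mathsf p$ of degree $O(\sqrt{b/a}\log(2/\eta))$ such that
$$|1-x\,\mathsf p(x)|\le\eta\quad\text{for all }x\in[a,b]. \tag{6}$$

Both lower bounds rest on a reduction to linear methods. A *template* consists of:

- Euclidean spaces $E_*,E_0,E_1,E_2$, and a linear map $\Theta:E_*\to E_0$;
- a finite family $\mathcal F$ of linear maps, each from $E_0$ to $E_1$ or $E_2$;
- a finite family $\mathcal R$ of linear maps, each from $E_*$ to $E_1$ or $E_2$.

Set $\mathcal L_0=\{0\}$. Let $\mathcal L_{j+1}$ be the span of $\mathcal L_j$ and all products $F^\top\mathsf R$ and $F^\top F'K$. Here $K\in\mathcal L_j$, $F,F'\in\mathcal F$ and $\mathsf R\in\mathcal R$, and $\mathsf R$ or $F'$ must have the same codomain as $F$.

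To *lift* the template, let $E^q$ be the space of matrices with $q$ columns in $E$. Linear maps act on it by left multiplication. Draw a standard Gaussian $\Xi\in E_*^q$ and independent Haar orthogonal maps $O_i$ of the whole spaces $E_i^q$. For $F$ and $\mathsf R$ with codomain $E_i$, put
$$\theta^*=O_0(\Theta\Xi),\qquad\widetilde F=O_iFO_0^\top,\qquad\widetilde{\mathsf R}=O_i(\mathsf R\Xi).$$

A *$k$-round procedure* is given all the $\widetilde{\mathsf R}$. In each round it submits $\theta$ and receives all $\widetilde F\theta$. It then submits vectors $y_F$ and receives all $\widetilde F^\top y_F$. Finally, it outputs $\widehat\theta$.

**Lemma 2.** *Fix a template, an integer $k$, a linear map $\Lambda$ on $E_0$, and $\epsilon>0$. For all sufficiently large $q$, every randomized $k$-round procedure satisfies, with probability at least $1-\epsilon$,*
$$\|\Lambda O_0^\top(\widehat\theta-\theta^*)\|_F^2\ge(1-\epsilon)\,q\min_{K\in\mathcal L_k}\|\Lambda(K-\Theta)\|_F^2 .$$

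For the upper bound, define the window
$$\omega_t=\sqrt{\tfrac2{m+2}}\,\sin\tfrac{\pi(t+1)}{m+2}\quad(0\le t\le m),$$
with $\omega_t=0$ for other $t$. Let $(X\theta)_{i,t}=n^{-1/2}\omega_t\psi(s^i_t)^\top\theta$. Let $(Uy)_{i,t}=y_{i,t+1}$, where $y_{i,m+1}=0$, and set $G_\ell=f_\ell(\gamma U)$. Also let
$$u_\ell=\frac1{nm_\ell}\sum_i\sum_{t=0}^{m-\ell}\phi(s^i_t)\Big(v_\perp(s^i_t)-\frac1\ell\sum_{j=1}^\ell\gamma^jv_\perp(s^i_{t+j})\Big).$$

**Lemma 3.** *Under (2), there is an event $\mathcal E$ of probability at least $1-p$, on a possibly enlarged probability space, such that for every $\ell$:*

*(a) On $\mathcal E$, each $Y\in\{\widehat A_\ell,\ X^\top X,\ X^\top G_\ell X\}$ satisfies $\|B^{-1/2}(Y-\mathbb EY)B^{-1/2}\|\le\ell/(100h)$.*

*(b) $\mathbb E[\|u_\ell-\mathbb Eu_\ell\|^2\mathbf 1_{\mathcal E}]\le(\ell/h)^2\|v_\perp\|_\Pi^2$.*

The last lemma concerns general matrices $X$ and $G$.

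**Lemma 4.** *Let $\|X\|\le1$, $\|I-G\|\le1$, $\nu>0$ and $H=\nu I+X^\top GX$. Given $b$, start from $x_{-1}=x_0=0$ and $y_0=0$. For $t=1,\dots,J$, where $J=\lceil3\nu^{-1/2}\rceil$, solve*
$$\begin{aligned}\widetilde x_t&=x_{t-1}+\tfrac{t-1}t(x_{t-1}-x_{t-2}),\\ y_t&=G\big(X\widetilde x_t-\tfrac{t-1}2(y_t-y_{t-1})\big),\\ \tfrac2t(x_t-x_{t-1})&=b-\nu x_t-X^\top y_t .\end{aligned}$$
*The linear map $Z:b\mapsto\frac2{J(J+1)}\sum_ttx_t$ satisfies $\|I-ZH\|\le1/2$. Both $Z$ and $Z^\top$ can be applied using $J$ products with each of $X$ and $X^\top$.*

### 5.2 Proof of Theorem 1

Put
$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad g=\gamma^m\mathbf 1\{m\le h\},\qquad\varrho=\frac{\rho+g}{1+\rho g}.$$
After rescaling the features, we may assume $\mu=(1-\rho)^2$ and $\beta=(1+\rho)^2$.

Index $\mathbb R^{2J}$ cyclically by $-J<i\le J$, and let $(Sx)_i=x_{i-1}$. Define $F=I-\rho S$ and $F'=S-\rho I$. Then $F^\top F=F'^\top F'$ has spectrum in $[\mu,\beta]$, and $F'F^{-1}$ is orthogonal.

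Let $\vartheta_i=\varrho^i$ for $i\ge0$ and $\vartheta_i=\rho^{-i}$ for $i<0$. Since $F-gF'=(1+\rho g)(I-\varrho S)$, the vector $(F-gF')\vartheta$ vanishes on $[1,J]$.

**The template.** Take $E_*=\mathbb R$; the space $E_2$ is not used.

If $m>h$, take $E_0=E_1=\mathbb R^{2J}$, $\Theta=\vartheta$, $F_0=F$, $\mathcal F=\{F_0\}$ and $\mathcal R=\{F\vartheta\}$.

If $m\le h$, take $E_0=E_1=(\mathbb R^{2J})^m$ and define
$$\Omega(x_1,\dots,x_m)=(F'F^{-1}x_m,x_1,\dots,x_{m-1}),$$
$$F_t=\Omega^t\,\mathrm{diag}(F,\dots,F),\qquad\Theta=(\vartheta,\gamma\vartheta,\dots,\gamma^{m-1}\vartheta).$$
The map $\Omega$ is orthogonal. Let $\mathcal F=\{F_0,\dots,F_m\}$. Each of these maps permutes the blocks and applies either $F$ or $F'$ to each block. Let $\mathcal R$ consist of $\mathsf R_t=(F_t-\gamma F_{t+1})\Theta$ for $0\le t<m$. The vector $\mathsf R_t$ equals $(F-gF')\vartheta$ in block $t+1$ and zero in the other blocks.

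**Linear methods.** In both cases, induction shows that all blocks of any $K\in\mathcal L_k$ vanish on $[k,J-k]$. Consider therefore a vector $z$ with $z_i=\varrho^i$ on this interval. For $k<i\le J-k$ we have $(Fz)_i=(\varrho-\rho)\varrho^{i-1}$. The remaining coordinates satisfy
$$\sum_{j=0}^{J+2k-1}\rho^j(Fz)_{k-j}=\varrho^k-\rho^{J+2k}\varrho^{J-k}.$$
By Cauchy–Schwarz, as $J\to\infty$,
$$\|Fz\|^2\ge\varrho^{2k}\Upsilon-o(1),\qquad\Upsilon=1-\rho^2+\frac{(\varrho-\rho)^2}{1-\varrho^2}.$$
Direct summation gives $\|F\vartheta\|^2\to\Upsilon$. Applying this to each block, we obtain for large $J$
$$\min_{K\in\mathcal L_k}\|F_0(K-\Theta)\|^2\ge0.95\,\varrho^{2k}\|F_0\Theta\|^2. \tag{7}$$

**The reward process.** Lift the template and let $d=\dim E_0^q$. We take $v^*=\Psi^\top\theta^*$ and rewards $R_t=v^*(s_t)-\gamma v^*(s_{t+1})$, so $\sigma\equiv0$.

If $m>h$, let the chain draw independent uniform states from $[d]$, and set $\psi(b)=\sqrt d\,\widetilde F_0^\top e_b$. The given vector $\widetilde{\mathsf R}$ determines all rewards, and one round simulates one pass.

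If $m\le h$, use states $(a,b,j)\in[D']\times[d]\times[D']$. The chain stays in place with probability $1/D'$, and otherwise moves to the cyclic lexicographic successor. It is ergodic with uniform stationary distribution. With $\widetilde\Omega=O_1\Omega O_1^\top$ and further independent Haar matrices $O'_a$, set
$$\psi(a,b,j)=\sqrt d\,\widetilde F_0^\top(\widetilde\Omega^\top)^jO'_ae_b .$$
With probability at least $1-(2N+n^2)/D'$, the rollouts have distinct labels $a$ and every transition only increments $j$. On this event,
$$\psi(s^i_t)=\widetilde F_t^\top x_i,\qquad R^i_t=\langle x_i,\widetilde{\mathsf R}_t\rangle .$$
Here the $x_i$ are independent and uniform on the sphere of radius $\sqrt d$, independently of the labels and the lifted template. A $k$-round procedure can draw the labels and the $x_i$ itself, and then simulate the method. We choose $D'$ last, so that the simulation fails with probability at most $0.001$.

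**Conclusion.** In both cases $B=\widetilde F_0^\top\widetilde F_0$, $\zeta=d$, and $\|v^*\|_\Pi^2=\|F_0\Theta\|^2\|\Xi\|^2$. Moreover, $\|\Xi\|^2/q\to1$ in probability. Lemma 2 with $\Lambda=F_0$, together with (7), gives
$$\|\widehat v-v^*\|_\Pi^2\ge0.9\,\varrho^{2k}\|v^*\|_\Pi^2>0$$
with probability at least $0.99$. By averaging, this holds for some fixed instance. Finally,
$$x:=\frac{1-\varrho}{1+\varrho}=\frac1{\sqrt\kappa}\cdot\frac{1-g}{1+g}\le\frac{\min\{1,m/h\}}{\sqrt\kappa},$$
and $\log(1/\varrho)=2\,\mathrm{artanh}\,x\le4x$ because $x^2\le1/2$. ∎

### 5.3 Proof of Theorem 2

Rescale so that $\mu=1$ and $\beta=\kappa$. Put $w_1=1-\gamma^2\in[1/h,2/h]$, $w_2=1+\gamma^2$ and $J=\lceil h^2\rceil$.

**The spectrum.** Let $x_0,\dots,x_k$ be the extreme points of the Chebyshev polynomial $T_k$, transported to $[1/(8k^2),1/2]$. Let $l_j$ be the values at $0$ of the corresponding Lagrange polynomials. Their signs alternate, so interpolating $T_k$ gives
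$$\sum_j|l_j|=T_k\Big(\frac{4k^2+1}{4k^2-1}\Big)=\cosh\Big(2k\,\mathrm{artanh}\frac1{2k}\Big)\le\cosh(\log3)=\frac53 .$$
By Cauchy–Schwarz, every polynomial $\mathsf p$ of degree at most $k$ satisfies $\mathsf p(0)^2\le\frac53\sum_j|l_j|\mathsf p(x_j)^2$.

Let $Y$ be a diagonal matrix with one zero entry, at the coordinate vector $e_0$, and with each $x_j$ repeated $J\lceil k|l_j|\rceil$ times. It has at most $4kJ$ nonzero entries, and
$$\mathrm{tr}\big[(I-Y)\mathsf p(Y)^2\big]\ge\tfrac3{10}kJ\,\mathsf p(0)^2\qquad\text{whenever }\deg\mathsf p\le k. \tag{8}$$

**The template.** Let $E_0,E_1,E_2$ be distinct copies of the space on which $Y$ acts. Define $F_i:E_0\to E_i$ by $F_1=(I-Y)^{1/2}$ and $F_2=(\kappa Y)^{1/2}$. Let $E_*=\mathbb R\times E_1\times E_2$, and for $\xi=(\xi_0,\xi_1,\xi_2)$ put
$$\Theta\xi=\lambda\xi_0e_0,\qquad\mathsf R_i\xi=w_iF_i\Theta\xi+\xi_i,\qquad\lambda^2=\frac{kJh^2}{120}.$$
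Take $\mathcal F=\{F_1,F_2\}$, $\mathcal R=\{\mathsf R_1,\mathsf R_2\}$ and $\Lambda=(I-Y+\kappa Y)^{1/2}\succeq I$.

Every $K\in\mathcal L_k$ has the form $\sum_i\mathsf p_i(Y)F_i^\top\mathsf R_i$ with $\deg\mathsf p_i<k$. Write $z=w_1\mathsf p_1(0)$. Keeping only the columns belonging to $\xi_0$ and $\xi_1$, and using (8), we get
$$\|\Lambda(K-\Theta)\|_F^2\ge\lambda^2(1-z)^2+\tfrac3{40}kJh^2z^2=\lambda^2\big[(1-z)^2+9z^2\big]\ge0.9\lambda^2. \tag{9}$$

**The reward process.** Lift the template and let $d=\dim E_0^q$. The state space is $[d+1]\times\{\pm1\}$, so $D=2d+2$. With probability $\gamma$ the chain flips the sign, and otherwise it jumps to a uniform state. Thus $\pi$ is uniform and $t_{\rm mix}\le2h$.

The operator $I-\gamma P$ acts as $w_1$ on even functions of mean zero and as $w_2$ on odd functions. Fix isometric embeddings $\iota_1$ of $E_1^q$ and $\iota_2$ of $E_2^q$ into these two orthogonal subspaces of $L^2(\pi)$. Define
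$$\Psi^\top=\iota_1\widetilde F_1+\iota_2\widetilde F_2,\qquad v^*=\Psi^\top\theta^*,\qquad r=(I-\gamma P)v^* .$$
Let $n'=\lceil2N/D\rceil$ and $\sigma_0^2=n'D$. The reward at state $s$ is $r(s)$ plus independent $\mathcal N(0,\sigma_0^2)$ noise.

We have $B=O_0\Lambda^2O_0^\top$, so $I\preceq B\preceq\kappa I$. Also $\zeta\le D$, because $\pi_s\|\phi(s)\|^2\le1$.

**The benchmark.** The matrix $A^{-1}$ is symmetric. Each diagonal entry $x$ of $Y$ contributes $q$ eigenvalues equal to
$$\frac{1-x+\kappa x}{w_1(1-x)+w_2\kappa x}.$$
This is at most $h$ for $x=0$, and at most $1+8k^2/\kappa$ otherwise. Hence $\|A^{-1}\|_F^2\le320\,qkJ(1+k^2/\kappa)^2$.

Suppose that $N\ge D$ and $\|v^*\|_\infty\le\sigma_0$. Then $\sigma_0^2\le\sigma^2(s)\le2\sigma_0^2\le6N$. The instance therefore admits $\chi=2$, and
$$0<\frac{\mathfrak M}N\le1920\,qkJ\Big(1+\frac{k^2}\kappa\Big)^2\le C\,q\lambda^2\Big(\frac{\kappa+k^2}{\kappa h}\Big)^2. \tag{10}$$

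**Simulation.** Draw $n'$ rewards at every state in advance. Their state-wise averages equal $r$ plus a standard Gaussian vector of $L^2(\pi)$. Jointly with the instance, the components of these averages in the ranges of $\iota_1,\iota_2$ have the law of $\widetilde{\mathsf R}_1,\widetilde{\mathsf R}_2$. The other two coordinates, and the deviations of the rewards from their averages, are independent noise with a known law.

A $k$-round procedure can therefore generate all these rewards. It samples the states from the known $P$, and answers each pass with one round. This simulates the method unless some state needs more than $n'$ rewards. Each visit count has mean $N/D$ and variance at most $2hN/D$. The failure probability thus tends to zero as $N\to\infty$, uniformly in $m$.

**Conclusion.** First choose $q$ large. By Lemma 2 and (9), $\|\widehat v-v^*\|_\Pi^2\ge0.89q\lambda^2$ with probability close to one. The ratio $\|v^*\|_\Pi^2/\lambda^2$ is chi-squared with $q$ degrees of freedom, so it lies in $[0.9q,1.1q]$ with probability close to one.

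Next choose $N_1$ so large that the simulation rarely fails and $\sigma_0^2\ge1.1Dq\lambda^2$. On the preceding event, this ensures $\|v^*\|_\infty\le\sigma_0$. All these events hold together with probability at least $0.99$. Averaging over the instance and using (10) proves the theorem. ∎

### 5.4 Proofs of Lemma 1 and Proposition 1

**Proof of Lemma 1.** Write $T=\gamma P$ and $\bar\ell=(\ell+1)/2$. Averaging the identities $I-T^j=(I-T)\sum_{a<j}T^a$ gives
$$f_\ell(T)=(I-T)(\bar\ell I-E),\qquad E=\sum_{a=1}^{\ell-1}\Big(1-\frac a\ell\Big)(I-T^a).$$
The coefficients of $E$ lie in $[0,1]$ and sum to at most $\bar\ell$. Cauchy–Schwarz and (5) give
$$\|Ez\|_\Pi^2\le\bar\ell\sum_{a=1}^\ell\|(I-T^a)z\|_\Pi^2\le4\bar\ell^2\langle z,f_\ell(T)z\rangle_\Pi .$$
Since $\bar\ell A-A_\ell=V^*(I-T)EV$, we have
$$\Delta:=A_\ell^{-1}-\bar\ell^{-1}A^{-1}=\bar\ell^{-1}A^{-1}V^*(I-T)\,EVA_\ell^{-1}.$$
Apply the bound on $E$ to $z=VA_\ell^{-1}x$, and apply (5) for $T^*$ to $VA^{-\top}y$. This yields
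$$|y^\top\Delta x|\le\sqrt{8\,(y^\top A^{-1}y)(x^\top A_\ell^{-1}x)}. \tag{11}$$
Taking $y=x$ shows that the ratio $t=x^\top A_\ell^{-1}x/x^\top A^{-1}x$ obeys $t\le1+\sqrt{8t}$. Hence $t\le10$, which is the first claim.

Let $S=(A^{-1}+A^{-\top})/2\succ0$. By (11) and the first claim, $\Delta=S^{1/2}KS^{1/2}$ with $\|K\|\le\sqrt{80}<9$. In an eigenbasis of $S$,
$$\|\Delta\|_F^2=\sum_{i,j}\lambda_i\lambda_jK_{ij}^2\le\sum_{i,j}\frac{\lambda_i^2+\lambda_j^2}2K_{ij}^2\le81\|S\|_F^2\le81\|A^{-1}\|_F^2 .$$
The triangle inequality gives the second claim. ∎

**Proof of Proposition 1.** The estimator $\widehat v_\ell$ is invariant under a change of feature basis, so assume $B=I$. Write $v^\circ=V\theta^\circ$. Telescoping the definition of $\varepsilon_t$ gives
$$\widehat A_\ell(\widehat\theta_\ell-\theta^\circ)=\xi_\ell+u_\ell,\qquad\xi_\ell=\frac1{nm_\ell}\sum_i\sum_{t=0}^{m-\ell}\phi(s^i_t)\sum_{a=0}^{\ell-1}\Big(1-\frac a\ell\Big)\gamma^a\varepsilon^i_{t+a}.$$
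By (3) and Lemma 3(a), on $\mathcal E$ the matrix $\widehat A_\ell$ is invertible and $\|\widehat A_\ell^{-1}A_\ell\|\le25/24$. It remains to bound $A_\ell^{-1}\xi_\ell$ and $A_\ell^{-1}u_\ell$.

In $nm_\ell\,\xi_\ell$, each of the $N$ martingale differences multiplies a combination of at most $\ell$ current or earlier features, with coefficients in $[0,1]$. Also, $\mathbb E\|A_\ell^{-1}\phi(s)\|^2=\|A_\ell^{-1}\|_F^2$. Orthogonality, Minkowski's inequality and Lemma 1 give
$$\mathbb E\|A_\ell^{-1}\xi_\ell\|^2\le\frac{4\ell^2}N\max_s\sigma^2(s)\,\|A_\ell^{-1}\|_F^2\le400\,\ell^2\chi\frac{\mathfrak M}N .$$
For $\ell=1$, the left side equals $\mathfrak M/N$.

Next, $\mathbb Eu_\ell=V^*f_\ell(\gamma P)v_\perp$. For a unit vector $y$, (5) and Lemma 1 give
$$\|f_\ell(\gamma P)^*VA_\ell^{-\top}y\|_\Pi^2\le2y^\top A_\ell^{-1}y\le10\alpha .$$
Thus $\|A_\ell^{-1}\mathbb Eu_\ell\|\le\sqrt{10\alpha}\,\|v_\perp\|_\Pi$. By (3) and Lemma 3(b), the fluctuation of $u_\ell$ contributes at most $4\|v_\perp\|_\Pi$. Since $\sqrt{10\alpha}+4\le8\sqrt\alpha$, the result follows. ∎

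### 5.5 Proof of Proposition 2

We work on $\mathcal E$. A product with $X$, $\widehat A_\ell$ or either transpose costs at most one pass, as does forming $\widehat b_\ell$.

**Rescaling the features.** Since $\sum_t\omega_t^2=1$, we have $\mathbb EX^\top X=B$. Lemma 3 then gives $0.99B\preceq X^\top X\preceq1.01B$. By (6), some polynomial $\mathsf p$ of degree $O(\sqrt\kappa)$ has $x\mathsf p(x)\in[0.8,1]$ on $[\mu/2,2\beta]$. The matrix $Q=\mathsf p(X^\top X)$ satisfies
$$X^\top X\preceq Q^{-1},\qquad\tfrac12B\preceq Q^{-1}\preceq2B. \tag{12}$$
Substitute $\theta=Q^{1/2}x$, and set
$$\bar X=XQ^{1/2},\qquad\bar A=Q^{1/2}\widehat A_\ell Q^{1/2},\qquad\bar b=Q^{1/2}\widehat b_\ell .$$
Then $\|\bar X\|\le1$.

No square root has to be computed. We store each vector $x$ as $Q^{1/2}x$, so that $\bar X^\top y$ is stored as $QX^\top y$, and similarly for $\bar Ax$, $\bar A^\top x$ and $\bar b$. Each such operation costs $O(\sqrt\kappa)$ passes.

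**The preconditioner.** The sine window satisfies
$$\sum_{t\in\mathbb Z}(\omega_{t+1}-\omega_t)^2=2-2\cos\tfrac\pi{m+2}\le10/m^2.$$
By the triangle inequality,
$$0\le1-\sum_t\omega_t\omega_{t+j}=\tfrac12\sum_t(\omega_{t+j}-\omega_t)^2\le5j^2/m^2 .$$
The mean of $B^{-1/2}X^\top U^jXB^{-1/2}$ is $(\sum_t\omega_t\omega_{t+j})V^*P^jV$. Hence the mean of $B^{-1/2}X^\top G_\ell XB^{-1/2}$ is within $5\ell^2/m^2$ of $A_\ell$.

Put
$$\nu=\frac\ell h+\frac{\ell^2}{m^2}\le2,\qquad H=\nu I+\bar X^\top G_\ell\bar X .$$
From (3), (5), (12) and Lemma 3(a),
$$\|H-\bar A\|\le11\nu,\qquad\|H^{-1}\|\le1/\nu,\qquad\|\bar A^{-1}\|\le10h/\ell .$$
It follows that $\|H^{-1}\bar A\|\le12$ and $\|\bar A^{-1}H\|\le111\nu h/\ell$.

Let $Z$ be the map of Lemma 4 for $\bar X$, $G_\ell$ and $\nu$. Its implicit step for $y_t$ is a triangular scalar system on each rollout, and uses no pass. Since $\|I-ZH\|\le1/2$, the singular values of $Z\bar A=(ZH)(H^{-1}\bar A)$ lie in $[\ell/(222\nu h),\,18]$.

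**The procedure.** $\mathrm{Solve}$ applies Chebyshev iteration to the normal equations:
$$x^+=x-\mathsf p'\big((Z\bar A)^\top Z\bar A\big)\,(Z\bar A)^\top Z(\bar Ax-\bar b).$$
Here $\mathsf p'$ is given by (6) with tolerance $\eta/2$, and has degree $O((\nu h/\ell)\log(2/\eta))$. The update shrinks the Euclidean distance to $\bar A^{-1}\bar b$ by the factor $\eta/2$. By (12), it shrinks the $B$-norm distance to $\widehat\theta_\ell$ by the factor $\eta$.

Each product with $Z$ or $Z^\top$ costs $O(\sqrt{\kappa/\nu})$ passes. The total is $O(\sqrt{\kappa\nu}\,(h/\ell)\log(2/\eta))$, and $\sqrt\nu\,h/\ell\le\sqrt{h/\ell}+h/m$. ∎

### 5.6 Proofs of Theorems 3 and 4

**Proof of Theorem 3.** By Proposition 2, a call that maps $v$ to $v^+$ satisfies
$$[v^+-v^\circ]\le\eta\,[v-v^\circ]+(1+\eta)\,[\widehat v_\ell-v^\circ].$$
Apply this to steps 2 and 3, using Proposition 1 and $\|v_0-v^\circ\|_\Pi\le\|v_0-v^*\|_\Pi$. The error introduced at lookahead $2^j\ell_*$ is later damped by $4^{-j}$. Summing the geometric series, after step 3 we have
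$$[v-v^\circ]\le\tfrac14\sqrt\delta\,\|v_0-v^*\|_\Pi+53\,\ell_*\sqrt{\chi\mathfrak M/N}+14\sqrt\alpha\,\|v_\perp\|_\Pi .$$

If $\Gamma\ge10^4\chi$, square this using $(a+b+c)^2\le3(a^2+b^2+c^2)$, and note that $3\cdot53^2\ell_*^2\chi\le\Gamma$.

Otherwise $\ell_*=1$. Step 4 and the last assertion of Proposition 1 then give
$$[\widehat v-v^\circ]\le10^{-3}\sqrt\delta\,\|v_0-v^*\|_\Pi+1.1\sqrt{\mathfrak M/N}+9\sqrt\alpha\,\|v_\perp\|_\Pi .$$
Square this using $(a+b+c)^2\le6a^2+\frac32b^2+6c^2$.

In both cases, the identity $\|\widehat v-v^*\|_\Pi^2=\|\widehat v-v^\circ\|_\Pi^2+\|v_\perp\|_\Pi^2$ yields the error bound.

For the cost, $L\ge\frac14\min\{h,m^2/h\}$ implies $\sqrt{h/L}\le2(1+h/m)$. Step 2 therefore takes $O(\sqrt\kappa(1+h/m)\log(1/\delta))$ passes. In step 3 we have $\ell\le m^2/h$, so $h/m\le\sqrt{h/\ell}$, and the costs sum to $O(\sqrt{\kappa h/\ell_*})$. Step 4 takes $O(\sqrt\kappa(\sqrt h+h/m)\log(2\chi))$ passes. Substituting $\ell_*$ completes the proof. ∎

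**Proof of Theorem 4.** The upper bound is Theorem 3 with $\chi=2$ and $p=0.1$. Condition (2) holds for all $N$ beyond a threshold of the form allowed in Definition 1.

Conversely, suppose that a $k$-pass method has guarantee $(\delta,\Gamma)$. In Theorems 1 and 2, both $\zeta$ and $\min\{m,t_{\rm mix}\}$ are bounded independently of $N$. We may therefore take $N$ beyond the method's burn-in. The event in either theorem intersects $\mathcal E$ with probability at least $0.89$.

Combining Theorem 1 with (1), and using $\delta\le1/2$, gives
$$k\ge\tfrac1{16}\sqrt\kappa\,\max\{1,h/m\}\log(1/\delta).$$
In particular, $\kappa\le Ck^2$. On the instance of Theorem 2, inequality (1) gives
$$\Gamma\,\mathfrak M/N\ge(0.89\cdot0.8-0.5)\|v^*\|_\Pi^2.$$
Hence $\Gamma\ge c(\kappa h/k^2)^2$, which rearranges to $k\ge c\sqrt{\kappa h}/\Gamma^{1/4}$. ∎

## 6 Discussion

Formula (4) identifies two separate causes of horizon dependence in policy evaluation. Short rollouts limit how far information travels in one pass, and longer rollouts remove this cost. Low variance requires separating slow directions from fast ones, and this cost can be reduced only by accepting a larger stochastic error or using more samples.

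Several questions remain open. Our characterization is sharp for realizable instances with bounded $\chi$. Theorem 3 applies to all instances, but we have not shown that its dependence on $\chi$ or on the approximation error is optimal. Theorem 2 uses Gaussian rewards, whereas [16] takes rewards to be functions of the transition. Finally, we do not know whether a streaming method can attain (4), or whether a similar trade-off governs policy optimization.

## Appendix A. Proofs of supporting lemmas

### A.1 Proof of Lemma 2

Condition on $\Xi$ and on the procedure's random seed. We expose the maps $O_i$ gradually. Let $H_i\subseteq E_i^q$ be the subspace on which $O_i$ has been exposed. By Haar invariance, given the past, the restrictions of the $O_i$ to $H_i^\perp$ are independent uniform isometries onto $(O_iH_i)^\perp$. Initially $H_0=\{0\}$, and $H_1,H_2$ are spanned by the corresponding matrices $\mathsf R\Xi$.

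Answering a query takes two kinds of steps.

- Exposing $O_iz$ for a known $z$ adds $z$ to $H_i$.
- Exposing $O_i^\top x$ for a known $x$ produces a vector of $H_i$ plus a vector, possibly zero, in a uniform direction of $H_i^\perp$. We generate that direction by projecting a fresh standard Gaussian matrix $\Xi'\in E_i^q$ onto $H_i^\perp$. The new subspace lies in $H_i+\mathrm{span}(\Xi')$.

We expose $O_0^\top\widehat\theta$ in the same way at the end. The number of fresh Gaussian matrices is bounded in terms of $k$ and $|\mathcal F|$, and they can all be drawn in advance, independently of $\Xi$. Let $\mathcal W\subseteq\mathbb R^q$ be the span of their rows. Its dimension is bounded independently of $q$ and of the procedure.

Left multiplication preserves the property of having all rows in $\mathcal W$. Work modulo such matrices, and suppose that $H_0\subseteq\mathcal L_j\Xi$ before round $j+1$. The first query then adds to $H_1,H_2$ only matrices $F'K\Xi$ with $K\in\mathcal L_j$. The second query adds to $H_0$ only combinations of $F^\top\mathsf R\Xi$ and $F^\top F'K\Xi$. Thus $H_0\subseteq\mathcal L_{j+1}\Xi$ afterwards.

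By induction, $O_0^\top\widehat\theta$ equals $K\Xi$, for some random $K\in\mathcal L_k$, plus a matrix with rows in $\mathcal W$. Multiplying on the right by the orthogonal projector $P_\perp$ onto $\mathcal W^\perp$ gives
$$\|\Lambda O_0^\top(\widehat\theta-\theta^*)\|_F^2\ge\|\Lambda(K-\Theta)\Xi P_\perp\|_F^2\ge\lambda_{\min}(\Xi P_\perp\Xi^\top)\,\|\Lambda(K-\Theta)\|_F^2 .$$
The matrix $\Xi P_\perp\Xi^\top$ is Wishart of fixed size, with $q-\dim\mathcal W$ degrees of freedom. After division by $q$, it converges to the identity in probability. ∎

### A.2 Proof of Lemma 3

Assume $B=I$ and fix $\ell$. Each statistic in the lemma is a sum over $(i,t)$ of a function of the segment $(s^i_t,\dots,s^i_{\min\{t+\ell,m\}})$. There are at most $2N$ segments. Split them into classes according to $t$ modulo $\tau'=\min\{m+1,\ell\tau\}$. Each class has at most $4N/\tau'$ members.

If $\tau'=m+1$, the segments in a class are independent. Otherwise, successive segments of a class within one rollout are separated by at least $\tau-1$ transitions. After $jt_{\rm mix}$ transitions, the chain is within $2^{-j}$ of $\pi$ in total variation. Successive maximal couplings [2] therefore replace the segments of a class by independent copies, each differing from its original with probability at most $p/(4Nh)$. There are at most $h$ values of $\ell$, so all couplings succeed with probability at least $1-p/2$.

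Every matrix summand has the form $\phi(s^i_t)z^\top$, where $z$ is a combination of features with total absolute coefficient at most $4/N$. Its norm is at most $4\zeta/N$, and both of its second-moment matrices are at most $16\zeta N^{-2}I$.

We use the matrix Bernstein inequality [22, Theorem 1.6]. Consider independent centered $d\times d$ matrices of norm at most $b$, whose two summed second moments have norm at most $v$. The norm of their sum exceeds $x$ with probability at most
$$2d\exp\Big(-\frac{x^2/2}{v+bx/3}\Big).$$
Apply this to the independent copies in each class, with
$$b=\frac{8\zeta}N,\qquad v=\frac{64\zeta}{N\tau'},\qquad x=\frac\ell{100h\tau'} .$$
The resulting bound is at most $2d\exp(-cN/(\zeta\tau h^2))$. There are at most $3h^2\tau$ such events, so by (2) their union has probability at most $p/2$.

Let $\mathcal E$ be the event that none of them occurs and all couplings succeed. Summing over classes proves (a).

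Each summand of $u_\ell$ has second moment at most $16\zeta\|v_\perp\|_\Pi^2/N^2$. Independence within classes and Minkowski's inequality across classes give
$$\mathbb E\big[\|u_\ell-\mathbb Eu_\ell\|^2\mathbf 1_{\mathcal E}\big]\le64\,\zeta\tau'\|v_\perp\|_\Pi^2/N .$$
By (2), this implies (b). ∎

### A.3 Proof of Lemma 4

By (5), $z^\top Gz\ge0$ for all $z$. Hence $H$ is invertible and the recursion is well defined. Let $x^*=H^{-1}b$ and $y^*=GXx^*$. Subtract these from the iterates, keeping the names $x_t,y_t$. The recursion then holds with $b=0$ and $x_{-1}=x_0=-x^*$.

Put $d_t=x_t-x_{t-1}$ and $e_t=y_t-y_{t-1}$. Inequality (5) and the update for $x_t$ give
$$\tfrac12\|y_t\|^2+\tfrac{t-1}2\langle y_t,e_t\rangle\le\langle y_t,X\widetilde x_t\rangle,\qquad\nu\|x_t\|^2+\tfrac2t\langle x_t,d_t\rangle=-\langle y_t,Xx_t\rangle .$$
Add these, multiply by $t$, and use $t(\widetilde x_t-x_t)=(t-1)d_{t-1}-td_t$. With
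$$\mathcal V_t=\|x_t\|^2+\|d_t\|^2+t\langle y_t,Xd_t\rangle+\tfrac{t(t+1)}4\|y_t\|^2,$$
the result rearranges to
$$\mathcal V_t+t\nu\|x_t\|^2\le\mathcal V_{t-1}-\Big(\tfrac{t(t-1)}4\|e_t\|^2-(t-1)\langle e_t,Xd_{t-1}\rangle+\|d_{t-1}\|^2\Big).$$
Since $\|X\|\le1$, both $\mathcal V_t$ and the term in parentheses are nonnegative. Therefore $\nu\sum_tt\|x_t\|^2\le\mathcal V_0=\|x^*\|^2$. By convexity,
$$\|Zb-x^*\|^2\le\frac{2\|x^*\|^2}{\nu J^2}\le\tfrac14\|x^*\|^2 .$$
As $b=Hx^*$ is arbitrary, $\|I-ZH\|\le1/2$.

Finally, $Z$ is a composition of fixed linear maps containing $J$ products with $X$ and $J$ products with $X^\top$. Composing their transposes in reverse order applies $Z^\top$ at the same cost. ∎
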